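\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\1}{\mathbf 1}
\newcommand{\jam}{\mathrm{jam}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}
\begin{flushleft}
{\Large\textbf{Equilibrium selection by departures in highly connected service systems}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the service provision game of Altarelli, Braunstein and Dall'Asta, selfish users compete for units of bounded capacity. Cavity computations indicate that most Nash equilibria are inefficient, yet simulated dynamics usually end in efficient ones. We explain this rigorously for random instances whose mean degree diverges, however slowly, while the capacity, the number of users per unit and the finite law of loads and values stay fixed. Under random arrivals and departures with random-order best response, the system comes to serve asymptotically as many users as possible, from every initial state. If the least load and the highest value can occur on the same edge, it also becomes asymptotically socially optimal whenever there is room for everybody. This threshold is sharp if the least load also occurs with a lower value. For laws with such best edges, and at densities where full service is compatible with saturating every unit, we compute the entropy of the equilibria. If moreover every larger load occurs with a non-maximal value, the departure of a single random user takes a uniformly random equilibrium to an asymptotically optimal one, even when almost all equilibria lose more than half of the optimal utility.

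\section*{Introduction}

A wireless access point, a file server or a clinic can take only so much work. When users choose freely among such units, each looks at the quality she receives and ignores the load she creates. The system can then lock into a state in which every unit is full, most users are badly served, and nobody can move. Such a state is a Nash equilibrium, and so is the best allocation. A provider who wants to predict performance has to know which equilibria will actually occur.

Altarelli, Braunstein and Dall'Asta \cite{ABD} studied this question in a simple game on a bipartite graph. Using Belief Propagation on random instances, they found that equilibria of low utility outnumber the good ones by an exponential factor. Their simulations of best response nevertheless tended to end near the optimum, and a process with arrivals and departures was also strongly biased towards good equilibria. The discrepancy has practical weight, because the uniform average over equilibria has been proposed as the objective for planning such systems \cite{ABC}.

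In this paper we determine what the dynamics select when the degree is large. Let $w_0$ be the least load and $C$ the capacity, so that a unit can hold at most $n=\lfloor C/w_0\rfloor$ users. We call the law of loads and values \emph{aligned} if an edge can have both the least load and the highest value. Such edges may be rare. Every law of full support is aligned, however strongly values and loads are correlated. We let the mean degree tend to infinity at any rate, and let users move one at a time in random order. There are three main results.

\begin{enumerate}
\item \emph{Turnover selects the optimum} (Theorem~\ref{th:churn}). Suppose users keep arriving and leaving, with $\lambda$ active users per unit on average. For every law and every initial state, the number of served users per unit approaches its maximum $\min(\lambda,n)$. For aligned laws and $\lambda\le n$, the utility approaches the social optimum. For aligned laws and $\lambda>n$ it does not, provided the least load also occurs with a lower value.

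\item \emph{Counting can select something else} (Theorem~\ref{th:entropy}). For aligned laws, at densities where all units can be saturated with all users served, we obtain the entropy of the equilibria. It has a jammed branch and an optimal branch, and an explicit inequality decides which one dominates.

\item \emph{One departure is enough} (Theorem~\ref{th:one} and Corollary~\ref{cor:typical}). In the setting of the second result, assume also that every load above $w_0$ occurs with a non-maximal value. Remove one random user from a uniformly random equilibrium. With probability tending to one, best response then brings all but a vanishing fraction of the users to the highest value.
\end{enumerate}

For example, take the loads $6,\dots,15$, values $1,\dots,10$ and capacity $120$ used in \cite{ABD}, with loads and values independent and uniform. At ten users per unit, almost all equilibria have utility close to $5.5$ per user, and one departure raises this to nearly $10$. A unit has room for about $11.4$ users of average load. Under turnover the system nevertheless gives value $10$ to almost everybody, up to $20$ users per unit.

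The reason is that a user who leaves a unit leaves behind room for at least one light user. A vacancy therefore travels when a served user takes it, and it splits in two when a light user replaces a sufficiently heavy one. It is lost only if it meets an unserved user or another vacancy. The main work is to show that such meetings are rare when both are scarce. This must hold for states that are arbitrarily correlated with the graph, and when only a few vacancies exist. Our dynamical theorems accordingly hold for all instances with two deterministic expansion properties.

\section*{Related Work}

The game is a weighted, player-specific relative of congestion games \cite{Ros,Mil}, with hard capacities as in \cite{GMMT}. Its equilibrium landscape was studied in \cite{ABD,ABC} by the cavity method and by simulation. In particular, \cite{ABD} reports a first-order transition and gives a heuristic argument for a gap between saturated and nearly optimal equilibria. Lemma~\ref{lem:basic}(d) below is a rigorous form of that idea. We are not aware of earlier theorems on the entropy of this game or on the equilibria that its dynamics select. For games with independent random payoffs, the efficiency of equilibria is analysed in \cite{QS}.

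Selection by small perturbations is the subject of stochastic stability \cite{You}, and the resulting efficiency is measured by the price of stochastic anarchy \cite{CLPR}. There players make rare mistakes. Here nobody makes a mistake, and a bounded number of events per user suffices for any given accuracy. Lykouris, Syrgkanis and Tardos \cite{LST} show that bounds on the price of anarchy can survive a changing population. In our game the change of population gives a guarantee that most equilibria fail to meet.

Vacancy chains in two-sided markets were analysed by Blum, Roth and Rothblum \cite{BRR}. Large effects of small changes are also known for stable matchings: one extra agent reshapes a random market \cite{AKL}, and decentralized dynamics can carry a slightly perturbed stable matching far away \cite{Rud}. With unit loads a vacancy chain cannot branch, and branching is what drives Theorem~\ref{th:one}.

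The closest idea in queueing theory is due to Stolyar and Zhong \cite{SZ}. They prove that departures allow a blind randomized rule to pack items almost optimally into an unlimited supply of servers. The tendency of heavily loaded loss systems to favour the smallest requests is also known \cite{FRT}. Customers in those models have no preferences and never move once placed, so there are no cascades to control.

\section*{The model}

\subsection*{The service provision game}

An instance is a bipartite graph with $N$ users and $M$ units, each of capacity $C$. An edge $(ua)$ has a \emph{mark} $(w_{ua},v_{ua})$, made of an integer load $w_{ua}\ge w_0$ and a value $v_{ua}\in\{1,\dots,V\}$, where $1\le w_0\le C$. We put $n=\lfloor C/w_0\rfloor$.

Each user is active or inactive. A \emph{profile} assigns some active users to adjacent units, so that the spare capacity $r_a$ of every unit is non-negative. A user served by $a$ has utility $v_{ua}$, and an unserved user has utility $0$. The total utility is $U$, and $U_\opt$ is its maximum for the given set of active users. An active user \emph{can improve} if some adjacent unit $a$ has $w_{ua}\le r_a$ and $v_{ua}$ larger than her utility. We write $I$ for the set of such users. The profile is a Nash equilibrium if $I=\emptyset$.

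Fix a value $v_0\in\{1,\dots,V\}$ and call the edges of mark $(w_0,v_0)$ \emph{light}. The instance is \emph{aligned} if $v_0=V$. A unit is \emph{open} if $r_a\ge w_0$, and \emph{closed} otherwise. An active user is \emph{discontent} if her utility is below $v_0$. We use the following counts.
\begin{center}
\begin{tabular}{llll}
$S$ & served users, & $D$ & active unserved users,\\
$H$ & open units, & $Q$ & discontent users, served or not.
\end{tabular}
\end{center}
A discontent user with a light edge to an open unit belongs to $I$. In an aligned instance $U\ge U_\opt-VQ$.

\subsection*{The dynamics}

A \emph{move} picks a uniformly random user of $I$. She switches to a unit of highest value among those with room for her, breaking ties uniformly at random. \emph{Best response} makes moves until $I=\emptyset$.

In the \emph{arrivals/departures} dynamics each user has a parameter $p_u\in[0,1]$. A \emph{step} is a move if $I\ne\emptyset$, and an \emph{event} otherwise. An event picks a uniformly random user $u$ and makes her active with probability $p_u$, inactive otherwise. If her status is unchanged, nothing happens. A departing user releases her load, and an arriving user starts unserved.

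These are the asynchronous versions of the dynamics of \cite{ABD}, where users are swept in random permutations. The sum of $V$ minus the utility, over active users, falls at each move and rises by at most $V$ at each event. Hence
\begin{equation}\label{eq:moves}
L\text{ events are accompanied by at most }V(N+L)\text{ moves.}
\end{equation}

\subsection*{Definition of the ensemble}

Throughout, $C,w_0,v_0,V$ are fixed, $N\to\infty$, $N/M\to\alpha\in(0,\infty)$, and $d=d(N)\le M$ tends to infinity at an arbitrary rate. We write ``whp'' for ``with probability tending to one''. For random quantities, $o(M)$ is meant in probability.

In the \emph{random ensemble} each edge is present independently with probability $q=d/M$. Marks are independent, with a fixed law $\pi$ of finite support. In this case $w_0$ is the least load, $V$ is the highest value, and $v_0$ is the highest value that occurs together with $w_0$.

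\subsection*{Example}

Take three units $a_1,a_2,a_3$ of capacity $2$, and let user $i\in\{1,2,3\}$ be served by $a_i$ through an edge of mark $(2,1)$. Users $2$ and $3$ also have edges of mark $(1,2)$ to $a_1$, and user $1$ has such an edge to $a_2$. This is an equilibrium with $U=3$. If user $1$ leaves, both other users move to $a_1$, and one open unit has become two. When user $1$ returns she takes $a_2$, and $U=6$.

\section*{Methods}

\subsection*{A quantity that rarely decreases}

Let $s_a$ be the number of users served by $a$, and put
\[
\Psi_a=s_a+\1[a\text{ is open}]\le n,\qquad \Psi=\sum_a\Psi_a=S+H .
\]
Only an open unit can be entered, and a unit that has just been left is open. This has two consequences.
\begin{itemize}
\item[(F1)] $\Psi_a$ decreases only when a user leaves $a$ while it is open, and then by one.
\item[(F2)] $H$ decreases only when the mover is unserved or leaves an open unit, and then by one.
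\end{itemize}

\subsection*{Mixing instances}

For a set $A$ of units and a set $W$ of users, let $e(A,W)$ count the edges between them, and let $y(A)=\min(M,d|A|)$. A sequence of instances is \emph{mixing} if it has the following properties.
\begin{itemize}
\item[(M1)] For each $\gamma>0$ there is $\beta(\gamma)\in(0,1]$ such that, for large $N$, $e(A,W)\le\gamma d|A|$ whenever $|W|\le\beta(\gamma)y(A)$.
\item[(M2)] For each $\eps>0$ there is $b=b(\eps)\in(0,1]$ such that, for large $N$ and every $W$ with $|W|\ge\eps M$, at most $M/(bd)$ units have fewer than $bd$ light edges to $W$.
\end{itemize}
The marks of the other edges are arbitrary.

\begin{lemma}\label{lem:basic}
In a mixing sequence, for fixed $\gamma,\eps>0$ and large $N$:
\begin{itemize}
\item[(a)] If $|W|\le\beta(\gamma)M$, at most $|W|/(\beta(\gamma)d)$ units have more than $\gamma d$ neighbours in $W$.
\item[(b)] If $A\neq\emptyset$ and every unit of $A$ has at least $2\gamma d$ neighbours in $W$, then $|W|>\beta(\gamma)y(A)$.
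\item[(c)] There is a constant $K\ge\max(1,2\alpha)$ such that all but $KM/d$ units have degree at most $Kd$. A set $A$ of such units has at most $Ky(A)$ neighbours.
\item[(d)] If $H>M/(b(\eps)d)$, fewer than $\eps M$ users lack a light edge to an open unit. In particular, an equilibrium with $Q\ge\eps M$ has $H\le M/(b(\eps)d)=o(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow by applying (M1) to the units in question. For (c), split the users into $K$ sets of size at most $\beta(1)M$ and apply (a) to each. For (d), apply (M2) to the set of users with no light edge to an open unit.
\end{proof}

\begin{lemma}\label{lem:random}
There are sets of instances, of probability tending to one in the random ensemble, such that every sequence drawn from them is mixing. It satisfies (M2) also with any mark $m$ in the support of $\pi$ in place of the light one. Moreover, the number $e_m(A,W)$ of edges of mark $m$ satisfies, for all $A$ and $W$,
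\begin{equation}\label{eq:lower}
e_m(A,W)\ge x-\sqrt{2x(N+M)},\qquad x=q\pi_m|A||W| .
\end{equation}
\end{lemma}

\begin{proof}
By Chernoff's bound, \eqref{eq:lower} fails for given $m,A,W$ with probability at most $e^{-(N+M)}$. There are $2^{N+M}$ pairs $(A,W)$, so whp it holds for all of them. Let $|W|\ge\eps M$ and $|A|>M/(bd)$ with $b$ small enough. Then $x\ge8(N+M)$, so $e_m(A,W)\ge x/2\ge bd|A|$. This gives (M2).

For (M1), fix $\gamma$ and $|A|=k\ge1$, and put $z=\min(1,dk/M)$. For $|W|\le\beta zM$, the probability that $e(A,W)\ge\gamma dk$ is at most $(e\beta z/\gamma)^{\gamma dk}$. There are at most $(eM/k)^k$ choices of $A$ and $(eN/(\beta zM))^{\beta zM}$ choices of $W$. Since $M/k\le d/z$ and $zM\le dk$, the logarithm of the union bound is at most
\[
k\Big[\log(ed)+\beta d\log\frac{2e\alpha}\beta+\gamma d\log\frac{e\beta}\gamma+(1+\beta d-\gamma d)\log\frac1z\Big].
\]
For small $\beta=\beta(\gamma)$ and large $d$ this is at most $-\gamma dk$. The failure probabilities therefore sum over $k$ to $o(1)$. A diagonal argument over $\gamma=1,\frac12,\frac13,\dots$ finishes the proof.
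\end{proof}

\subsection*{Short windows of the dynamics}

We use the following consequence of the Azuma--Hoeffding inequality without further mention. In an adapted sequence of $O(M)$ trials, the number of successes differs by $o(M)$ from the sum of their conditional probabilities.

A \emph{window} is a run of $\ell=\lfloor\eta M\rfloor$ steps of the arrivals/departures dynamics. We write $E$ for its number of events. Let $O_t$ be the set of units that have been open at some time $0,\dots,t$ of the window. Given a set $X$ of users, let $T_t$ consist of $X$, the users picked in steps $1,\dots,t$, and the users served at time $0$ by a unit of $O_t$. Step $t+1$ is \emph{$X$-exceptional} if it is a move or a departure of a user of $T_t$. In particular, every exit from a unit that is or has been open in the window is exceptional.

\begin{lemma}\label{lem:window}
Consider a mixing sequence and $\eps>0$. There is $c_0\in(0,1]$, and for each $\delta>0$ there is $\eta_0(\delta)\in(0,\eps/2]$, such that the following holds for every fixed $\eta\in(0,\eta_0(\delta)]$. Start a window from any state. Let $W$ be a set of at least $\eps M$ discontent users, and let $|X|\le\eta_0(\delta)M$. Then whp, uniformly in these data:
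\begin{itemize}
\item[(a)] if $E\ge1$, then initially $H\le2\eta M$, and at most $\delta\ell$ steps are $X$-exceptional;
\item[(b)] at least $c_0(\ell-E)-\delta\ell$ distinct users of $W$ move.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=b(\eps)$, $\beta_1=\beta(b/4)$ and $c_0=\min(\beta_1/K,\eps/(8\alpha))$.

Suppose first that initially $H>2\eta M$. Then $H\ge\eta M$ throughout. At each time, at least $\eps M/2$ users of $W$ have not been picked, and by Lemma~\ref{lem:basic}(d) at least $\eps M/4$ of them are in $I$. So $E=0$, and each step picks a new user of $W$ with probability at least $c_0$. Both claims follow.

Suppose now that initially $H\le2\eta M$. Let $\gamma\le b/2$ be small, and choose $\eta_0\le\eps/2$ with $5n\eta_0\le\min(\gamma,\beta(\gamma))$. Then $|O_t|\le3\eta M$ and $|T_t|\le5n\eta_0M$. Let $B_t$ be the set of units of $O_t$ that have degree above $Kd$, or fewer than $bd$ light edges to $W$, or more than $\gamma d$ neighbours in $T_t$. The sets $B_t$ increase with $t$. By (M2) and Lemma~\ref{lem:basic}(a,c), $|B_\ell|=O(M/d)$ on every trajectory. Call a move at step $t+1$ \emph{regular} if its destination is outside $B_t$.

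Let $A$ be the set of open units outside $B_t$ at time $t$. A regular move requires $A\ne\emptyset$. Each unit of $A$ has at least $bd/2$ light edges to $W\setminus T_t$, and their endpoints are in $I$. Lemma~\ref{lem:basic}(b) gives
\[
|I\cap(W\setminus T_t)|\ge\beta_1y(A).
\]
On the other hand, $A$ has at most $Ky(A)$ neighbours, of which at most $\min(|T_t|,\gamma d|A|)\le\gamma y(A)$ are in $T_t$. Conditionally on the past, therefore,
\[
\Pr(\text{exceptional regular move})\le\gamma/\beta_1,\qquad
\Pr(\text{move of a user of }W\setminus T_t)\ge c_0\Pr(\text{regular move}).
\]
An exceptional departure has conditional probability at most $\gamma M/N$. Let $F$ count the exceptional regular moves and the exceptional departures. Whp $F\le2\gamma(\beta_1^{-1}+\alpha^{-1})\ell$.

It remains to count the irregular moves. A \emph{sojourn} of a user is a maximal interval of times $t$ at which she is served by a unit of $B_t$. Every irregular move starts a sojourn or lies within one. Her utility increases at each move, so a sojourn accounts for at most $V$ moves. A sojourn either ends with a step counted by $F$, or is one of at most $n|B_\ell|$ still in progress at time $\ell$. Hence there are at most $V(F+n|B_\ell|)=VF+o(M)$ irregular moves. Taking $\gamma$ small in terms of $\eps$ and $\delta$ proves (a) and (b).
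\end{proof}

\section*{Results}

\subsection*{Results on deterministic instances}

In this subsection all users are initially active.

\subsubsection*{The entropy of the equilibria}

The \emph{content} of a unit is the vector $k=(k_m)$ that counts its served users by mark. Its size is $|k|=\sum_mk_m$. Only finitely many contents fit within the capacity. A content is \emph{closed} if it makes the unit closed, and \emph{top} if all its marks have value $V$. Let $n_0$ be the least size of a closed content.

For a profile $\mathbf x$, let $\rho_{\mathbf x}$ be the empirical law of the $M$ contents. For any law $\rho$ on contents define
\[
J(\rho)=\sum_k\rho(k)\log\frac{\rho(k)}{P(k)},\qquad
P(k)=\prod_me^{-\alpha\pi_m}\frac{(\alpha\pi_m)^{k_m}}{k_m!}.
\]
Let $\mathcal P_\jam$ and $\mathcal P_\tp$ be the sets of laws of mean size $\alpha$ that are supported on closed contents and on top contents, respectively.

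\begin{theorem}\label{th:entropy}
Consider the random ensemble with $\pi$ aligned and $n_0<\alpha<n$. For every continuous function $f$, in probability,
\[
\frac1M\log\Big(d^{-N}\sum_{\mathbf x\ \mathrm{Nash}}e^{Mf(\rho_{\mathbf x})}\Big)\longrightarrow
\max_{\rho\in\mathcal P_\jam\cup\mathcal P_\tp}\big[f(\rho)-J(\rho)\big].
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} An empirical law $\rho$ determines $D$. The expected number of profiles with law $\rho$ is, by Stirling's formula,
\begin{equation}\label{eq:first}
\frac{M!}{\prod_k(M\rho(k))!}\,\frac{N!}{D!}\prod_k\Big(\prod_m\frac{(q\pi_m)^{k_m}}{k_m!}\Big)^{M\rho(k)}
=d^Ne^{-MJ(\rho)+o(M)}\,\frac{(\alpha M/d)^D}{D!}.
\end{equation}
The last factor is at most $e^{\alpha M/d}=e^{o(M)}$. For $D\ge\eps M$, its logarithm divided by $M$ tends to $-\infty$. There are polynomially many $\rho$, so Markov's inequality bounds all the counts at once, up to a factor $e^{o(M)}$. By Lemmas~\ref{lem:basic}(d) and~\ref{lem:random}, whp every equilibrium has $H\le\eps M$ or $Q\le\eps M$. Letting $\eps\to0$ and using compactness gives the upper bound.

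\emph{Many almost complete profiles.} Work on the event of Lemma~\ref{lem:random}, and assume there are at most $2dN$ edges, which holds whp. Fix $\rho$ in $\mathcal P_\jam$ or $\mathcal P_\tp$. Put $\xi=d^{-1/4}$ and $M'=M-\lceil Md^{-1/3}\rceil$.

Choose a list of $M'$ contents from the corresponding family, closed or top, with empirical law tending to $\rho$ and total size $N-D_0$, where $\xi M\le D_0\le\xi M+n$. To do so, round $M'\rho$ and alter $o(M)$ entries. This is possible because each family has contents of size below $\alpha$ and of size above $\alpha$.

We realize the entries one at a time. At stage $i$, the set $W$ of unserved users has size at least $\xi M$. By \eqref{eq:lower}, all but $O(Md^{-1/2})$ units have at least $(1-O(d^{-1/8}))q\pi_m|W|$ edges of each mark $m$ to $W$. So there are $(1-o(1))(M-i+1)$ such units not chosen before. Since $q|W|\ge d^{3/4}$, each can be given the next content $k$ in at least $(1-o(1))\prod_m(q\pi_m|W|)^{k_m}/k_m!$ ways.

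The product of the factors $|W|^{|k|}$ is at least $N!/D_0!$. If $\rho'$ is the final empirical law, each profile arises at most $\prod_k(M\rho'(k))!/(M-M')!$ times. The number of profiles obtained is therefore at least $e^{-o(M)}$ times \eqref{eq:first} at $\rho'$. As $\xi\log d\to0$, this is $d^Ne^{-MJ(\rho)-o(M)}$.

\emph{Repair.} We turn each profile into an equilibrium by reassigning $O(\xi M)$ users. In the top case, make any improving moves. Only the $D_0$ initially unserved users can ever move.

In the closed case, make improving moves, letting a served user move only if no unserved user can. Stop at an equilibrium, or when half of the unserved users have been served. Let $B$ be the set of units with no light edge to a user who is unserved at the end. By \eqref{eq:lower}, $|B|\le Md^{-1/2}$. A served user can have moved only into $B$, and then she stays in $B$. So served users made at most $Vn|B|$ moves, and only $O(Md^{-1/3})$ units were ever open. Every user who moved ends in one of these units. Hence $o(\xi M)$ users moved, and we stopped at an equilibrium.

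A given equilibrium comes from at most as many profiles as there are edge sets of size $O(\xi M)$. That number is $e^{O(\xi M\log d)}=e^{o(M)}$. The repaired profiles have empirical laws tending to $\rho$, which proves the lower bound.
\end{proof}

On $\mathcal P_\jam$, the strictly convex function $J$ has the unique minimizer
\[
\rho_\jam(k)\propto z^{|k|}P(k)\,\1[k\text{ closed}],
\]
where $z>0$ is chosen to make the mean size $\alpha$. The same formula on top contents gives $\rho_\tp$. Call the two minima $J_\jam$ and $J_\tp$. Apply the theorem to $f=0$, and to functions $f\le0$ that are negative at the global minimizers and vanish outside a neighbourhood of them. This shows that all but an exponentially small fraction of the equilibria have law close to a global minimizer. In particular, $\rho_\jam$ describes the typical equilibrium whenever $J_\jam<J_\tp$.

Consider the parameters $\alpha=10$ and $C=120$ of \cite{ABD}, with loads uniform on $\{6,\dots,15\}$, so that $n_0=8$ and $n=20$. Let the values be either independent and uniform on $\{1,\dots,10\}$, or given by $v=16-w$. In both cases a mark has value $V$ with probability $1/10$. On top contents, $10^{|k|}P(k)$ has total mass at most one, so $J_\tp\ge10\log10>23$. Ten loads have their sum in $[115,120]$ with probability above $0.1$. Conditioning $P$ on closed contents of size ten then gives $J_\jam<4.4$.

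So the jammed branch dominates. Its utility per user is $5.5$ for independent values. For $v=16-w$ it lies in $[4,4.5]$, less than half of the optimum $10$. The value found in \cite{ABD} for this case, at degree $20$, is $4.18$.

\subsubsection*{Best response does not enter the jam}

\begin{theorem}\label{th:open}
In a mixing sequence, start best response from any profile with $D=o(M)$ and $H\ge\eta M$, for a fixed $\eta>0$. Then the final equilibrium has $Q=o(M)$. In the aligned case, $U=U_\opt-o(M)$.
\end{theorem}

\begin{proof}
Fix $\eps>0$ and an integer $i_0>16n\alpha V/\eps$, and put $h_i=2^{-i}\eta M$. Neither $D$ nor $Q$ increases under best response. For $1\le i\le i_0$, consider the moves made while $Q\ge2\eps M$ and $h_i<H\le2h_i$. At these times $|I|\ge\eps M$, by Lemma~\ref{lem:basic}(d). By (F2), such a move lowers $H$ with probability at most
\[
\frac{D+nH}{\eps M}\le\frac{4nh_i}{\eps M}.
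\]
Whp the first $\lceil\eps M/(8n)\rceil$ such moves include at most $h_i/2+o(M)$ decreases, too few to cross the range. Bringing $H$ down to $h_{i_0}$ while $Q\ge2\eps M$ would thus take at least $i_0\eps M/(8n)>VN$ moves, contradicting \eqref{eq:moves}. So whp the final equilibrium has $Q<2\eps M$ or $H>h_{i_0}$. By Lemma~\ref{lem:basic}(d), the second alternative implies the first.
\end{proof}

The proof does not use that all users are active.

\subsubsection*{One departure destroys the jam}

Call a user \emph{bulky} if she is served by a unit $a$ with $v_{ua}<V$ and $r_a+w_{ua}\ge2w_0$. Her exit would make room for two light users.

\begin{theorem}\label{th:one}
In an aligned mixing sequence, take any equilibrium with $D=o(M)$ and at least $\eps M$ bulky users, for a fixed $\eps>0$. Remove one uniformly random user and run best response. Then the final equilibrium has $U=VN-o(N)$.
\end{theorem}

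\begin{proof}
Define
\[
b=b(\eps),\quad\beta_1=\beta(b/4),\quad b_1=b(\beta_1/4),\quad\tau=\frac{b_1\beta_1}{8K^2},\quad
\beta_2=\beta(b\tau/4),\quad\theta=\frac{b\tau\beta_2}{4K^2},\quad\zeta=\frac{\theta\beta_1}{4K}.
\]
Given $\delta>0$, choose $s_0\ge1$ with $\sum_{s\ge s_0}e^{-\zeta^2s/32}\le\delta$. Then put
\[
\gamma=\min\Big(\frac b4,\frac{\theta\beta_1}{16},\frac{\delta\beta_1}{2s_0}\Big),\qquad
\eta=\frac{\min(\gamma,\beta(\gamma))}{2n}.
\]
We show that $H$ reaches $\zeta\lfloor\eta M\rfloor/8$ with probability at least $1-2\delta-o(1)$. Theorem~\ref{th:open} then applies, and $\delta$ is arbitrary.

\emph{Discarding atypical units.} We use a closure construction familiar from sparse random graphs \cite{AK}. Start with the units that, before the removal, are open, or have degree above $Kd$, or have fewer than $bd$ light edges to bulky users. There are $o(M)$ of them, by (M2) and Lemma~\ref{lem:basic}(c,d). Repeatedly add any unit with more than $\gamma d$ neighbours among the users who are unserved or served by the current set.

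At most $M/d$ units are added. Otherwise Lemma~\ref{lem:basic}(a) would be contradicted when this number is first exceeded. Call the final set $B_0$, and let $T_0$ be the set of users initially unserved or served by $B_0$. Then $|T_0|=o(M)$, so whp the removed user is outside $T_0$. We assume this from now on.

\emph{A potential.} At any time after the removal, use the following notation.
\begin{itemize}
\item $F$ is the set of units outside $B_0$ that have been open so far, and $T$ is the set of users they served initially.
\item $B$ is the set of units with more than $\gamma d$ neighbours in $T$.
\item $A$ is the set of open units in $F\setminus B$, $A'=\{a\in A:r_a\ge2w_0\}$, and $y=y(A)$.
\end{itemize}
A user outside $T_0\cup T$ is \emph{fresh}. Her unit has never been open, so its content is unchanged. Give a unit of $F$ weight $2$ if it is in $B$, weight $1+\theta$ if it is in $A'$, weight $1$ if it is in $A\setminus A'$, and weight $0$ otherwise. Joining $B$ never lowers a weight. The total weight $Y$ satisfies $Y\le2|A|+2|B|$.

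A move is \emph{relevant} if the mover is fresh or adjacent to $A$. Other moves leave $F$ and $B$ unchanged, and lower neither $Y$ nor $|A|$. After $s\le\eta M$ relevant moves we have $|F|\le s+1$. Hence $|T_0\cup T|\le2\gamma M$ and, by Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:B}
|B|\le\frac{n(s+1)}{\beta(\gamma)d}.
\end{equation}
A relevant move of $u$ to $a$ changes $Y$ by at least $\chi$, where $\chi=-2$ if $u$ is not fresh, and otherwise
\begin{equation}\label{eq:chi}
\chi=\theta\,\1[u\text{ bulky}]-\theta\,\1[a\in A']+\1\big[a\notin A,\text{ or }a\in A'\text{ and }(ua)\text{ is light}\big].
\end{equation}
Indeed, the unit left by a fresh user gains at least $1+\theta\1[u\text{ bulky}]$. The destination loses nothing if it is outside $A$, at most $1$ if it is in $A\setminus A'$, and at most $1+\theta$ if it is in $A'$. In the last case it loses at most $\theta$ when the edge is light.

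\emph{The drift.} Suppose $A\ne\emptyset$ and $s\le\eta M$. We claim that $\chi$ has conditional mean at least $\zeta$, given the past and that the next move is relevant.

Each unit of $A$ has at most $2\gamma d$ neighbours that are not fresh, so $A$ has at most $2\gamma y$ such neighbours. Each unit of $A$ also has at least $bd/2$ light edges to fresh bulky users. These users are in $I$, and there are at least $\beta_1y$ of them by Lemma~\ref{lem:basic}(b). Summing over the users of $I$ adjacent to $A$ gives
\begin{equation}\label{eq:drift}
\sum_u\mathbb E[\chi\mid u]\ge\theta\beta_1y-\theta p+g-4\gamma y .
\end{equation}
Here $p$ and $g$ are the sums, over the fresh users among them, of the means of the second and third indicators in \eqref{eq:chi}. We show that $g-\theta p\ge-\theta\beta_1y/2$.

Suppose $|A'|\ge\tau|A|$. At most $\beta_2y$ users have more than $\Lambda=Kd|A|/(\beta_2y)$ neighbours in $A$. By (M1) they receive at most $b\tau d|A|/4$ edges from $A$. So at least $b\tau d|A|/4$ light edges join $A'$ to fresh bulky users with at most $\Lambda$ neighbours in $A$. Such a user chooses uniformly among her available edges of value $V$, and every choice outside $A$ counts towards $g$. If she has $i$ light edges to $A'$, she thus contributes at least $i/\Lambda$. Therefore
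\[
g\ge\frac{b\tau d|A|}{4\Lambda}=\theta Ky\ge\theta p .
\]

Suppose $|A'|<\tau|A|$. If $d|A|\le2M/b_1$, then $p\le K\tau d|A|\le2K\tau y/b_1\le\beta_1y/2$. Otherwise $y=M$. Let $W_1$ be the set of users with fewer than $b_1d|A|/(2N)$ light edges to $A$. If $|W_1|\ge\beta_1M/4$, then (M2) gives at least $b_1d|A|/2$ light edges between $A$ and $W_1$, which is impossible. A mover outside $W_1$ has at least $b_1d|A|/(2N)$ equally good choices. Hence
\[
p\le\frac{\beta_1M}4+\frac{2N}{b_1d|A|}\,K\tau d|A|\le\frac{\beta_1y}2 .
\]

In all cases \eqref{eq:drift} is at least $\theta\beta_1y/4$, and the sum has at most $Ky$ terms. Every other relevant mover has $\chi\ge1$. This proves the claim.

\emph{Survival.} Just after the removal $|A|=1$. During the first $s_0$ relevant moves, $B$ is empty for large $N$, and a fresh mover cannot lower $|A|$. Each of these movers fails to be fresh with probability at most $2\gamma/\beta_1$. So $A$ stays non-empty during these moves with probability at least $1-\delta$.

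Stop when $A=\emptyset$ or $s=\lfloor\eta M\rfloor$. Since $|\chi|\le2$, the Azuma--Hoeffding inequality shows that, with probability at least $1-\delta$, we have $Y\ge\zeta s/2$ for all $s\ge s_0$ up to the stop. By \eqref{eq:B}, this gives $|A|\ge\zeta s/4-|B|\ge\zeta s/8$ for large $N$. So $A$ does not become empty. Best response cannot end while $A\ne\emptyset$ and $s\le\eta M$. Hence $s$ reaches $\lfloor\eta M\rfloor$, and at that time $H\ge|A|\ge\zeta\lfloor\eta M\rfloor/8$.
\end{proof}

\begin{corollary}\label{cor:typical}
Consider the random ensemble with $\pi$ aligned and $n_0<\alpha<n$. Assume that every load above $w_0$ in the support of $\pi$ occurs with some value below $V$. Remove a uniformly random user from a uniformly random equilibrium and run best response. Then the final utility is $VN-o(N)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:entropy}, whp the initial empirical law is within $o(1)$ of $\rho_\tp$ or of $\rho_\jam$. In the first case the utility is already $VN-o(N)$. In the second, $D=o(M)$ and every closed content appears in a positive fraction of the units. By Theorem~\ref{th:one}, it suffices to find one closed content with a bulky user.

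Take a closed content of size $n_0$ and replace its marks by light ones, one at a time. The final content is open, because $n_0<n$. Let $r$ be the spare capacity of the last closed content, and $w$ the next load to be replaced. Then $w>w_0$ and $r+w-w_0\ge w_0$. Give that user a mark of load $w$ and value below $V$.
\end{proof}

\subsection*{Results on stochastic instances}

We assume that $M^{-1}\sum_up_u\to\lambda>0$, and that users do leave:
\begin{equation}\label{eq:leave}
\text{for each }\eps>0\text{ there is }\kappa(\eps)>0\text{ such that }\#\{u:p_u>1-\kappa(\eps)\}\le\eps M\text{ for large }N.
\end{equation}
Both conditions hold almost surely for the independent uniform $p_u$ of \cite{ABD}.

\begin{theorem}\label{th:churn}
Consider a mixing sequence with parameters $p_u$ as above. Run the arrivals/departures dynamics from any initial state. The equilibrium reached after $L$ events, where $L/N\to\infty$, has the following properties.
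\begin{itemize}
\item[(i)] $S=\min(\lambda,n)M+o(M)$.
\item[(ii)] If $\lambda\le n$, then $Q=o(M)$. In the aligned case, $U/U_\opt\to1$ in probability.
\item[(iii)] Suppose $\lambda>n$, the sequence is aligned, and the edges of load $w_0$ and value below $V$ also satisfy (M2). Then there is $\eps_1>0$ such that $U\le(1-\eps_1)U_\opt$ whp.
\end{itemize}
\end{theorem}

By Lemma~\ref{lem:random}, the theorem applies to the random ensemble with any $\pi$. If $\pi$ has full support on a product of loads and at least two values, the dynamics is therefore asymptotically optimal exactly when $\lambda\le n$.

\begin{proof}
We examine only the last $\lceil\Gamma M\rceil$ events, where the constant $\Gamma$ is chosen after all the others. Before this period, all but $o(M)$ users have been picked by some event. Given the sequence of picks, their statuses are independent. Hoeffding's inequality and a union bound show that whp there are $\lambda M+o(M)$ active users throughout the period.

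Cut the period into consecutive windows, continuing the dynamics to complete the last one. By \eqref{eq:moves}, their number is bounded. So estimates that hold whp for a window, uniformly in its initial state, hold whp for all of them. We write $\Delta$ for the change over a window. Each claim will be shown to hold, to any given accuracy, at all times after a transient of $O(M)$ steps. The bound on the transient does not depend on $\Gamma$, so a large $\Gamma$ gives the theorem.

\medskip
\noindent\textbf{Proof of (i).} The upper bound is immediate. Fix $\eps>0$ and take $c_0$ and $\eta_0(\cdot)$ from Lemma~\ref{lem:window}. The constants $G_j,K_0,K_1,K_2$ below depend on $\eps$, but not on $\delta$ or $\eta$. We choose $\delta$ small after them, and then $\eta$.

Call a window \emph{deficient} if it starts with $S\le(\min(\lambda,n)-2\eps)M$. Throughout such a window $D\ge\eps M$, so $H=o(M)$ just before each event. We apply Lemma~\ref{lem:window} with $W$ the set of initially unserved users.

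\emph{Step 1: $S$ hardly decreases.} Moves never lower $S$. Between the equilibria just before the first and the last event, $\Psi=S+H$ falls by at most $\delta\ell$, by (F1) and Lemma~\ref{lem:window}(a). At both of these times $H=o(M)$. Together with Lemma~\ref{lem:window}(b), this gives
\begin{equation}\label{eq:S}
\Delta S\ge-2\delta\ell,\qquad\Delta S\ge c_0(\ell-E)-\delta\ell-E .
\end{equation}
In particular, if $\delta\le c_0/4$ and $E\le c_0\ell/4$, then $\Delta S\ge c_0\ell/4$.

\emph{Step 2: a potential for the remaining windows.} Call a served user \emph{heavy} if her load exceeds $w_0$. A unit with $\Psi_a<n$ is given the \emph{class}
\[
j_a=\#\{\text{heavy users of }a\}+\1[a\text{ is open}].
\]
We have $1\le j_a\le n-1$, because a closed unit with fewer than $n$ users has a heavy user. For constants $G_1\ge\dots\ge G_n=1$, put
\[
\varphi=\sum_a\varphi_a,\qquad\varphi_a=G_1\Psi_a-\1[\Psi_a<n]\sum_{i=1}^{j_a}G_i .
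\]
The entries and exits at a unit $a$ act as follows.
\begin{itemize}
\item An entry never lowers $\varphi_a$. If it closes the unit, $\Psi_a$ is unchanged and the class does not rise. Otherwise $\Psi_a$ rises by one and the class by at most one.
\item For the same reasons, an entry of load $w_0$ into a unit of class $j$ raises $\varphi_a$ by at least $G_j$.
\item An exit from a closed unit preserves $\Psi_a$. If $\Psi_a=n$, it preserves $\varphi_a$. If the unit has class $j$, a heavy user's exit preserves the class, and any other exit lowers $\varphi_a$ by $G_{j+1}$.
\end{itemize}
Define, in the order $j=n-1,\dots,1$,
\[
\delta_j=\frac1{nG_{j+1}},\quad
\gamma_j=\min\Big(\frac\eps{n^2},\frac{\eta_0(\delta_j)}n\Big),\quad
\omega_j=\frac{\gamma_j\,\kappa(\gamma_j/4)\,b(\eps)}{4\alpha K},\quad
G_j=G_{j+1}+\frac{8(G_{j+1}+3)}{c_0\omega_j}.
\]
Let $K_0$ bound the change of $\varphi$ in one step. We require $\delta\le1/K_0$, and $\eta\le\gamma_j/10$ for all $j$.

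\emph{Step 3: in a deficient window with $E>c_0\ell/4$, we have $\Delta\varphi\ge\ell$.} Call class $j$ \emph{large} if it has at least $\gamma_jM$ units at the start of the window. At that time $H\le2\eta M\le\eps M$, so $\sum_a(n-\Psi_a)\ge\eps M$. Hence some class is large.

Let $j$ be large. Before each event of the window, at least $\gamma_jM/2$ units have all of the following properties:
\begin{itemize}
\item they are closed and of class $j$;
\item they serve no user with $p_u>1-\kappa(\gamma_j/4)$;
\item they have degree at most $Kd$, and at least $b(\eps)d$ light edges to currently unserved active users.
\end{itemize}
Indeed, at most $2\ell$ units have changed since the start, the second condition excludes at most $\gamma_jM/4$, and the remaining requirements exclude $o(M)$.

With probability at least $\gamma_jM\kappa(\gamma_j/4)/(2N)$, the event is the departure of a heavy user from such a unit $a$. The previous state was an equilibrium, so every improving move now leads to $a$. Thus $|I|\le Kd$, and the next step is an entry into $a$ through a light edge with probability at least $b(\eps)/K$. Each event therefore produces such an entry with probability at least $\omega_j$. Whp there are at least $\omega_jc_0\ell/8$ of them, and they gain at least $(G_{j+1}+3)\ell$. Exits from closed units of class $j$ lose at most $G_{j+1}\ell$. So a large class contributes at least $3\ell$.

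If $j$ is not large, let $X$ be the set of users served at the start by units of class $j$. Then $|X|\le\eta_0(\delta_j)M$. A unit currently of class $j$ is either unchanged since the start or has been open in the window. So every exit from it is $X$-exceptional. By Lemma~\ref{lem:window}(a) with $\delta_j$, exits from closed units of class $j$ lose at most $\delta_j\ell G_{j+1}=\ell/n$.

Finally, there are at most $\delta\ell$ exits from open units, and they lose at most $\ell$ for small $\delta$. In total $\Delta\varphi\ge3\ell-\ell-\ell=\ell$.

\emph{Step 4: conclusion.} Put $K_1=4(K_0+1)/c_0$ and $\Phi=\varphi+K_1S$, so that $|\Phi|\le K_2M$ for a constant $K_2$. In a deficient window with $E\le c_0\ell/4$, Step 1 gives $\Delta\Phi\ge\ell$. In any other deficient window, $\Delta\Phi\ge\ell-2K_1\delta\ell\ge\ell/2$ for small $\delta$.

A run of consecutive deficient windows therefore lasts at most $4K_2M$ steps. By \eqref{eq:S}, measured at window boundaries, $S$ falls by at most $8K_2\delta M\le\eps M$ during the run. Within one window it changes by at most $\ell\le\eps M/2$. So after the first $4K_2M$ steps, $S\ge(\min(\lambda,n)-4\eps)M$ at all times.

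\medskip
\noindent\textbf{Proof of (ii).} Fix $\eps>0$, then a small $\delta$, then $\eta\le\eta_0(\delta)$. By (i), after a transient we have $D\le\min(\eta_0(\delta),\eps/8)M$ at all times. Let $Z$ be the sum, over discontent users, of $v_0$ minus their utility. Then $Q\le Z\le VQ$.

Consider a window that starts with $Z\ge2\eps VM$. Throughout it $Q\ge\eps M$, so $H=o(M)$ before each event. Apply Lemma~\ref{lem:window} with $W$ the discontent users and $X$ the unserved users. Every move of an unserved user is $X$-exceptional, since she is in $X$ or arrived during the window. So if $E\ge1$, then by (F2) $H$ decreases at most $\delta\ell$ times. Each departure from a closed unit raises $H$ by one. Comparing the first and last events shows that there are at most $\delta\ell+o(M)$ such departures.

Before each event, at least $\eps M/2$ users are served by closed units and have $p_u\le1-\kappa(\eps/4)$. So each event is a departure from a closed unit with probability at least $\omega=\eps\kappa(\eps/4)/(4\alpha)$. Hence whp $E\le2\delta\ell/\omega$. By Lemma~\ref{lem:window}(b), for small $\delta$,
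\[
\Delta Z\le-c_0(\ell-E)+\delta\ell+VE\le-c_0\ell/2 .
\]
Always $Z\le VN$, and $Z$ rises by at most $V\ell$ within any window. So after a further $O(M)$ steps, $Q\le Z\le2\eps VM+2V\ell\le3\eps VM$ at all times.

\medskip
\noindent\textbf{Proof of (iii).} Put $\eps=(\lambda-n)/2$. Every profile on the active users has $D\ge\eps M$. Take a maximal profile that uses only light edges. By Lemma~\ref{lem:basic}(d), all but $o(M)$ of its units are closed, and so have $n$ users. Hence $U_\opt=VnM-o(M)$.

Let $R$ be the number of served users with utility below $V$, so that $U\le VnM-R$. Repeat the argument of Step 3 with the edges of load $w_0$ and value below $V$, and with a departure of any user from a closed unit. It shows that each event is followed by the entry of an unserved user through such an edge with probability at least some $\omega>0$. This constant does not depend on $\delta$ or $\eta$.

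Choose $\delta<\min(c_0/4,\omega c_0/16)$ and $\eta\le\eta_0(\delta)/3$. By (i), after a transient $S\ge nM-\delta\ell$ at all times. Every window then has $\Delta S\le\delta\ell$. The second inequality of \eqref{eq:S} needs only $D\ge\eps M$, and it forces $E\ge c_0\ell/4$.

Suppose a window starts with $R\le3\eta M$, and let $X$ be the set of users counted by $R$. Every step that lowers $R$ is $X$-exceptional. Hence whp
\[
\Delta R\ge\omega c_0\ell/8-\delta\ell\ge\omega c_0\ell/16 .
\]
Within any window $R$ changes by at most $\ell$. So after a further $O(M)$ steps, $R\ge\eta M$ at all times, which proves (iii).
\end{proof}

\section*{Discussion}

At large degree, the number of equilibria of a given kind says little about whether they will be observed. In the examples above, jammed equilibria dominate the count exponentially. Best response does not reach them from a profile with almost full service and a positive fraction of open units. One departure is enough to leave a typical one, and sustained turnover leads away from all of them. This agrees with the simulations of \cite{ABD}, in which the best-response runs trapped at very low utility were those with many disconnected users.

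It follows that the uniform weighting of equilibria, adopted in \cite{ABC} as a simplifying hypothesis, can be wrong at leading order as a model of turnover. When the $p_u$ are independent of the graph, the active users form a random instance with $\alpha=\lambda$, to which Theorem~\ref{th:entropy} applies. For the example with $\lambda=10$ and $v=16-w$, the uniform average gives at most $4.5$ per active user, while the dynamics gives $10$.

Since $d$ may diverge arbitrarily slowly, our conclusions hold to any prescribed accuracy at a large constant degree. The constants are very poor, however, and we prove nothing at the degrees simulated in \cite{ABD}. We have treated asynchronous updates only. For laws that are not aligned, and $\lambda\le n$, Theorem~\ref{th:churn} gives almost every active user a value of at least $v_0$, but it does not determine the total utility. The exact utility above the threshold $\lambda=n$ is also open, as is the behaviour on spatial graphs, which are not mixing.

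\end{document}
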